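\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\PP{{\mathcal P}}
\def\ovr{\overline}
\def\ve{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}
\title[Plurisubharmonic envelopes on pseudoconvex domains]
{Plurisubharmonic Envelopes Are Continuous on $C^1$ Pseudoconvex
Domains, but Not on All Lipschitz Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On every bounded pseudoconvex domain with $C^1$ boundary, the
plurisubharmonic envelope of a continuous function is continuous in the
domain and has a nontangential limit at every boundary point. For H\"older
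data it is locally H\"older continuous. As applications we identify the
usual classes of Jensen measures, reduce $c$-regularity to a property of
the boundary alone, and answer part of a question of Sadullaev. The
theorem fails for Lipschitz boundaries: on a bounded Lipschitz
pseudoconvex domain in $\C^6$, the Perron--Bremermann envelope of smooth
data can be discontinuous at an interior point.
\end{abstract}
\maketitle

\section{Introduction}

Envelopes of plurisubharmonic (psh) functions solve the homogeneous
complex Monge--Amp\`ere equation and produce the extremal functions of
pluripotential theory. For a bounded domain $D\subset\C^n$ and
$\phi\in C(\ovr D)$, the envelope of $\phi$ is
\[P\phi(z)=\sup\{u(z):u\in PSH(D),\ u\le\phi\},\qquad z\in D.\]
When $\phi$ is harmonic in $D$, this is the Perron--Bremermann envelope of
$\phi|_{\partial D}$ \cite{Br}. The function $P\phi$ is always psh, and
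the basic question is whether it is continuous. By duality this is a
question about a lower envelope, the infimum of $\int\phi\,d\mu$ over a
fiber of Jensen measures. G\"o\u{g}\"u\c{s} \cite{G3} showed that abstract
lower envelopes are continuous exactly when the fibers are $c$-regular, a
notion which he had introduced for domains in \cite{G1}. This leaves the
problem of finding out where the fibers of a given domain have that
property.

Walsh \cite{Wa} proved that continuity at all boundary points implies
continuity inside. His theorem covers strongly pseudoconvex domains, where
H\"older estimates are due to Bedford and Taylor \cite{BT}, and Sibony's
$B$-regular domains \cite{Si}. Domains on which every envelope extends
continuously to $\ovr D$ are called $c$-regular. This is a local property
\cite{G2}, and a sufficient condition in $\C^2$ is given in \cite{GS}.
Interior continuity also follows when the Jensen measures for continuous
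and for upper bounded psh functions coincide. Wikstr\"om \cite{Wi} proved
this for $B$-regular and for strongly star-shaped domains, and further
sufficient conditions appear in \cite{DW,Di,DLO}. A smooth pseudoconvex
domain, however, need not be $c$-regular or star-shaped. As far as we
know, interior continuity was open even for smoothly bounded pseudoconvex
domains in $\C^2$.

We prove it for \emph{every} bounded pseudoconvex domain with $C^1$
boundary (Theorem \ref{Th:Main}). We also show that $P\phi$ has a
nontangential limit at every boundary point, identify this limit, and
obtain an interior H\"older estimate. In Section \ref{Sec:Creg} we deduce
that the classes of Jensen measures coincide at interior points, and that
$c$-regularity depends only on the Jensen measures of the compact set
$\partial D$. We show there also that the boundary extremal functions
defined by continuous functions, by unrestricted limits and by
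nontangential limits agree. The comparison of such functions is
Sadullaev's Problem 27.4 in \cite{Sa}. Special domains were treated in
\cite{DjW}, and an example of Wiegerinck \cite{Wg} shows that smoothness
alone is not enough. The part of the problem that concerns limits along
normals is not settled here.

In Section \ref{Sec:Lip} we show that $C^1$ cannot be weakened to
Lipschitz, even for interior continuity (Theorem \ref{Th:Lip}). Bounded
Lipschitz pseudoconvex domains are hyperconvex \cite{De}, so
hyperconvexity does not suffice either. The example exists in every
dimension $n\ge6$. We do not know what happens for Lipschitz domains when
$2\le n\le5$.

On a star-shaped domain one pushes a psh function across the boundary by a
holomorphic vector field. In general no transversal holomorphic field
exists. Our substitute, constructed in Section \ref{Sec:Cones}, is a
pseudoconcave field of inward \emph{cones}. The complement of $D$ is
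pseudoconcave, and at a $C^1$ boundary an inward vector is the negative of
an outward one; this is how the two hypotheses work together. Several
tools are classical. Maximizing over the fibers of a pseudoconcave set
belongs to the theory of analytic multifunctions \cite{Sl}, patching by
maxima is as in \cite{Ri,Ga}, and the use of a small exponent comes from
\cite{DF}. For smooth boundaries, pseudoconvexity was used to produce
approximately holomorphic transversal fields in \cite{BS}.

\section{Cone fields}\label{Sec:Cones}

In Sections \ref{Sec:Cones}--\ref{Sec:Creg}, $D\subset\C^n$ is a bounded
pseudoconvex domain with $C^1$ boundary $S$. Fix a $C^1$ function $r$ on
$\C^n$ with $D=\{r>0\}$, $S=\{r=0\}$, $\nabla r\ne0$ on $S$, and $r=-1$
outside a large ball. Write $\langle w,v\rangle=\sum w_k\bar v_k$. For $z$
near $S$ and $0<a<1$ put
\[\nu=\frac{\nabla r}{|\nabla r|},\qquad h(z,w)=\langle w,\nu(z)\rangle,
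\qquad K_a(z)=\{w\ne0:\re h(z,w)\ge a|w|\}.\]
Uniformly for $z$ near $S$,
\begin{equation}\label{Eq:Taylor}
r(z+w)=r(z)+|\nabla r(z)|\re h(z,w)+o(|w|).
\end{equation}

\begin{Lemma}\label{Lem:Oka}
Let $E$ be a compact set of triples $(z,v,w)$ with $z\in S$,
$\re h(z,v)>0$ and $h(z,w)\ne0$. Then
\[F(z,v,w)=\log|h(z,w)|-\log\re h(z,v)\]
is a uniform limit on $E$ of functions that are psh near $E$ in $\C^{3n}$.
\end{Lemma}

\begin{proof}
For $z\in D$ and $w\ne0$ let $d(z;w)$ be the largest $t$ such that
$z+\tau w\in D$ for all complex $|\tau|<t$. The open set
$\{(z,w,\tau):z+\tau w\in D\}$ is pseudoconvex, and $d$ is the distance
from $(z,w,0)$ to its boundary in the $\tau$-direction. Hence $-\log d$ is
psh in $(z,w)$. For small $t>0$ the function $\log t-\log d(z+tv;w)$ is
therefore psh near $E$. By \eqref{Eq:Taylor}, on $E$ and for bounded
$\tau$,
\[r(z+tv+t\tau w)=t|\nabla r(z)|\re\bigl(h(z,v)+\tau h(z,w)\bigr)+o(t).\]
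So $d(z+tv;w)/t\to\re h(z,v)/|h(z,w)|$ uniformly on $E$.
\end{proof}

A subset of $\C^n\times(\C^n\setminus\{0\})$ is \emph{conic} if it is
invariant under the dilations $(z,w)\mapsto(z,sw)$, $s>0$. Its \emph{base}
is its intersection with $\{|w|=1\}$. For such a set $Y$ we write $Y_z$
for the fiber over $z$, and $Y|_U$ for the part over $U\subset\C^n$. Let
\[X_b=\{(z,w):z\in S,\ w\in K_b(z)\},\qquad 0<b<1.\]

\begin{Lemma}\label{Lem:Rho}
On some conic neighborhood of $X_b$ there is a smooth, strictly psh,
dilation invariant function $\rho$ with $0\le\rho\le1$.
\end{Lemma}

\begin{proof}
Take a smooth field $\tilde\nu$ with $|\tilde\nu-\nu|<b/2$ on $S$, and
consider
\[\log|w|-\log\re\langle w,\tilde\nu(z)\rangle+C|z|^2.\]
The first two terms are psh in $w$. The Levi form of the first vanishes
only on $\C w$, and that of the second is positive there. So the sum is
strictly psh in $w$. For large $C$ it is strictly psh in $(z,w)$ near the
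compact base of $X_b$, and by dilation on a conic neighborhood. Shrink
this neighborhood and normalize.
\end{proof}

We say that a function $\psi$ is \emph{supported} at $x_0$ if
$\psi\ge\psi(x_0)+\re f$ near $x_0$ for some holomorphic $f$ with
$f(x_0)=0$. Then $\psi\ge\psi(x_0)$ on $\{f=0\}$. A smooth strictly psh
function is supported at every point, by its Levi polynomial. The next
lemma makes approximations homogeneous, so that they work at all scales at
once.

\begin{Lemma}\label{Lem:Hom}
Let $X\subset X_b$ be conic with compact base, and let $f\in C(X)$ satisfy
$f(z,sw)=f(z,w)+k\log s$ for a constant $k$. Suppose that on
$X'=X\cap\{|\log|w||\le2\}$ the function $f$ is a uniform limit of
functions psh near $X'$. Then $f$ is a uniform limit on $X$ of functions
$\psi$ which are continuous and everywhere supported on conic
neighborhoods of $X$, and satisfy $\psi(z,sw)=\psi(z,w)+k\log s$.
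\end{Lemma}

\begin{proof}
Choose $C$ so that $C\rho-3(\log|w|)^2$ is strictly psh near $X'$. Given
$\ve>0$, convolution and Dini's argument give a smooth psh function $g$
near $X'$ with $|g-f|<\ve$ on $X'$. Put
$G=g+\ve\bigl(C\rho-3(\log|w|)^2\bigr)$ and
\[\psi(z,w)=\max\{G(z,sw)-k\log s:\ s>0,\ |\log|sw||\le1\}.\]
This function is continuous on a conic neighborhood of $X$ and has the
required homogeneity. On $X$ the expression being maximized differs by
less than $\ve$ from
\[f(z,w)+C\ve\rho(z,w)-3\ve(\log|sw|)^2.\]
Hence $|\psi-f|\le(C+1)\ve$ on $X$. Moreover, the value at $|sw|=1$
exceeds the values at both endpoints by at least $\ve$. So on a smaller
conic neighborhood the maximum is attained at an interior value of $s$.
Freezing that value gives a smooth strictly psh function that touches
$\psi$ from below.
\end{proof}

\begin{Theorem}\label{Th:Cones}
For every $0<a<1$ there are a number $b>0$, an open set $U\supset S$ and a
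relatively closed conic set $\Gamma\subset U\times(\C^n\setminus\{0\})$
such that
\begin{enumerate}
\item $K_a(z)\subset\Gamma_z\subset K_b(z)$ for all $z\in U$;
\item every point of $\Gamma$ lies on a germ of an analytic set of
dimension at least $n$ that is contained in $\Gamma$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Where $\re h>0$, put $\theta=\arg h\in(-\pi/2,\pi/2)$ and
$\lambda=\log(|h|/|w|)$. We cut out $\Gamma$ by two inequalities, one
controlling $\theta$ and the other $\lambda$.

Choose $\ell>0$ so that $|\nu(z)-\nu(p)|\le1/10$ when $p\in S$ and
$|z-p|\le3\ell$. Cover $S$ by finitely many open balls $B(p_j,\ell)$ with
$p_j\in S$. Let $\nu_j=\nu(p_j)$, and let $\pi_j$ be the orthogonal
projection with kernel $\C\nu_j$. Set
\[M=2+\ell^{-2}\max\{|z|^2:\operatorname{dist}(z,S)\le3\ell\},\qquad
\lambda_0=\log\frac a{10},\qquad c_2=\lambda_0-M-1.\]
Take $0<\theta_0<\theta_1<\theta_2<\pi/2$ with $\cos\theta_0=a$, and put
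$c_1=-\log\sin\theta_1$. Define
\[Y=\{|\theta|\le\theta_2,\ \lambda\ge c_2-M-1\},\quad
Y^1=Y\cap\{|\theta|\ge\theta_0\},\quad Y^2=Y\cap\{\lambda\le\lambda_0\}.\]
Then $Y_z\subset K_b(z)$ with $b=e^{c_2-M-1}\cos\theta_2$. Below we use
finitely many strict inequalities over $S$. By homogeneity and compactness
they persist over a small neighborhood $U\subset\bigcup B(p_j,\ell)$ of
$S$.

On the two parts of $Y^1|_S$ where $\pm\theta>0$ we have
$F(z,\mp iw,w)=-\log|\sin\theta|$. Lemmas \ref{Lem:Oka} and \ref{Lem:Hom},
with $k=0$, give a continuous, supported, dilation invariant function
$\psi_1$ near $Y^1|_U$ such that
\begin{equation}\label{Eq:Psi1}
\psi_1>c_1\ \text{ where }|\theta|=\theta_0,\qquad
\psi_1<c_1\ \text{ where }|\theta|=\theta_2.
\end{equation}

Next apply the same lemmas, with $k=1$, to $F(z,\nu_j,w)$ on the part of
$Y^2|_S$ where $|z-p_j|\le3\ell$. We get continuous supported functions
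$F_j$ with $|F_j-F(z,\nu_j,w)|<1/2$ on the part of $Y^2|_U$ where
$|z-p_j|\le2\ell$. On this part $9/10\le\re h(z,\nu_j)\le1$, and
$|\langle w,\nu_j\rangle|\le|w|/5$, so that
$\frac9{10}|w|\le|\pi_jw|\le|w|$. It follows that
\[\bigl|F_j-\log|\pi_jw|-\lambda\bigr|<1.\]
On $Y^2|_U$ define the dilation invariant function
\[\psi_2=\max_{j:\ |z-p_j|\le2\ell}
\Bigl\{F_j(z,w)-\log|\pi_jw|+\ell^{-2}\bigl(|z|^2-|z-p_j|^2\bigr)\Bigr\}.\]
A term with $|z-p_j|=2\ell$ is less than $\lambda+\ell^{-2}|z|^2-3$, while
a term with $|z-p_j|<\ell$ is greater than $\lambda+\ell^{-2}|z|^2-2$. So
the maximum is attained only where $|z-p_j|<2\ell$, and $\psi_2$ is
continuous. Also $|\psi_2-\lambda|\le M$, whence
\begin{equation}\label{Eq:Psi2}
\psi_2>c_2\ \text{ where }\lambda=\lambda_0,\qquad
\psi_2<c_2\ \text{ where }\lambda=c_2-M-1.
\end{equation}

Let $\Gamma$ consist of the points $x\in Y|_U$ such that, for $i=1,2$,
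either $x\notin Y^i$ or $\psi_i(x)\ge c_i$. By \eqref{Eq:Psi1} and
\eqref{Eq:Psi2}, $\Gamma$ is relatively closed and lies in the interior of
$Y$. On $K_a(z)$ we have $|\theta|\le\theta_0$ and $\lambda>\lambda_0$, so
(1) holds.

Let $x_0=(z_0,w_0)\in\Gamma$. If $|\theta(x_0)|\le\theta_0$, the condition
with $i=1$ holds on a full neighborhood of $x_0$. Otherwise it holds on
the zero set of a holomorphic function vanishing at $x_0$, because
$\psi_1$ is supported. If $\lambda(x_0)\ge\lambda_0$, the condition with
$i=2$ holds near $x_0$, and we have a germ of dimension at least
$2n-1\ge n$.

Suppose that $\lambda(x_0)<\lambda_0$, and let $j$ attain the maximum in
$\psi_2(x_0)$. Since $\pi_jw_0\ne0$, the vectors $w_0$ and $\nu_j$ span a
two-dimensional complex subspace $W$. On $W$ the map $\pi_j$ has rank one,
so $\log|\pi_jw|$ is pluriharmonic there near $w_0$. The function
$|z|^2-|z-p_j|^2$ is pluriharmonic too. Hence the restriction of $\psi_2$
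to $\C^n\times W$ is supported at $x_0$. Thus $\Gamma$ contains a germ at
$x_0$ defined by at most two holomorphic equations in a space of dimension
$n+2$. This proves (2).
\end{proof}

\section{Lower envelopes}\label{Sec:Env}

For a compact set $E\subset\C^n$ let $\PP(E)$ be the cone of smooth psh
functions defined near $E$. For $z\in E$ let $\J_z(E)$ be the set of
probability measures $\mu$ on $E$ with $v(z)\le\int v\,d\mu$ for all
$v\in\PP(E)$. By monotone convergence the inequality holds for every
function psh near $E$. Write $\J_z=\J_z(\ovr D)$ and
\[\I\phi(z)=\inf\Bigl\{\int\phi\,d\mu:\mu\in\J_z\Bigr\},\qquad z\in\ovr D.\]
We use three known results.
\begin{itemize}
\item Edwards' theorem (\cite{Ed}; see \cite{Wi}): if $\phi$ is bounded
and lower semicontinuous on $\ovr D$, then
$\I\phi=\sup\{v\in\PP(\ovr D):v\le\phi\text{ on }\ovr D\}$. In particular,
for continuous $\phi$ the function $\I\phi$ is lower semicontinuous, and
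$\I\phi\le P\phi$ in $D$.
\item Kerzman and Rosay \cite{KR}: there is
$\sigma_0\in PSH(D)\cap C(\ovr D)$ with $\sigma_0<0$ in $D$ and
$\sigma_0=0$ on $S$.
\item Forn\ae ss and Wiegerinck \cite{FW}: every function in
$PSH(D)\cap C(\ovr D)$ is a uniform limit on $\ovr D$ of functions in
$\PP(\ovr D)$.
\end{itemize}

Our aim is to regularize psh functions that have no continuity at the
boundary. We use the penalty
\[m(s)=As^\eta+Bs^{-\eta},\qquad A,B>0.\]
The following lemma passes from a cone to a ball.

\begin{Lemma}\label{Lem:Ball}
For $0<a<1$ there is $\eta_1=\eta_1(a,n)>0$ such that the following holds
when $0<\eta\le\eta_1$. Let $e$ be a unit vector, and let $v$ be psh and
bounded above on $\{|w|<s_0\}$. Suppose that $v(w)\le m(|w|)$ whenever
$\re\langle w,e\rangle\ge a|w|>0$ or $|w|\ge s_0/5$. Then
$v(w)\le2m(|w|)$ for $0<|w|<s_0$.
\end{Lemma}

\begin{proof}
Suppose that $\mu=\sup v(w)/m(|w|)>2$. It is finite, since
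$m\ge2\sqrt{AB}$. Let $0<|w|=s<s_0/5$. By the maximum principle,
$v\le\mu m(4s)\le4^\eta\mu m(s)$ on $B(0,4s)$, and so on $B(w,3s)$. The
part of the cone between the radii $s$ and $2s$ fills a fixed fraction
$\gamma=\gamma(a,n)$ of $B(w,3s)$, and there $v\le4^\eta m(s)$. Averaging
over $B(w,3s)$ and taking the supremum over $w$, we get
\[\mu\le4^\eta\bigl((1-\gamma)\mu+\gamma\bigr)\le4^\eta(1-\gamma/2)\mu.\]
This is impossible if $4^{\eta_1}(1-\gamma/2)<1$.
\end{proof}

\begin{Theorem}\label{Th:Reg}
For $0<a<1$ there are numbers $\eta_0,b,s_0,t_0\in(0,1)$ with the
following property. Let $0<\eta\le\eta_0$, $A\ge5/s_0$ and $B>0$. For
every $u\in PSH(D)$ with $0\le u\le1$ there is a psh function $V\ge0$ on a
neighborhood of $\ovr D$ such that, for all $z\in\ovr D$:
\begin{enumerate}
\item either $V(z)=0$, or $V(z)\le u(z+w)-m(|w|)$ for some $w\ne0$ with
$z+w\in D$, where $w\in K_b(z)$ if $z\in S$;
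\item $V(z)\ge u(z+w)-6m(|w|)$ for $0<|w|<s_0$, provided that $r(z)>t_0$,
or that $r(z)\le t_0$ and $w\in K_a(z)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $b$, $U$ and $\Gamma$ from Theorem \ref{Th:Cones}, and $\rho$ from
Lemma \ref{Lem:Rho}. Choose $t_1>0$ so small that $N=\{|r|\le2t_1\}$ is a
compact subset of $U$ and $\rho$ is defined near $\Gamma|_N$. Approximate
$k\sigma_0-1/2$, with $k$ large, by $\sigma\in\PP(\ovr D)$. We obtain
\[\sigma<0\ \text{ on }\ovr D,\qquad \sigma<-5\ \text{ on }\{r\ge t_1\},
\qquad -1<\sigma<0\ \text{ on }\{|r|\le2t_0\}\]
for some $0<t_0<t_1/2$. Put $g(z,w)=2-\rho(z,w)-\sigma(z)$. On the part
$\Gamma'$ of $\Gamma$ over $\{-2t_0\le r\le2t_1\}$ we have
\begin{equation}\label{Eq:g}
g\ge1,\qquad g\le3\ \text{ where }r\le2t_0,\qquad
g\ge6\ \text{ where }r\ge t_1.
\end{equation}
The function $-g$ is strictly psh near $\Gamma'$. So there is
$0<\eta_0\le\min(\eta_1,1/2)$ such that $-|w|^{\eta}g$ and $-|w|^{-\eta}g$
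are strictly psh near the compact base of $\Gamma'$ for
$0<\eta\le\eta_0$. By homogeneity they are strictly psh near all of
$\Gamma'$. Hence so is $-m(|w|)g$, whatever $A$ and $B$ are.

By \eqref{Eq:Taylor} there are $c>0$ and $s_0\in(0,1)$ such that
$r(z+w)\ge r(z)+c|w|$ for $z\in N$, $w\in K_b(z)$ and $|w|\le s_0$. We
also require that $\operatorname{dist}(z,S)>s_0$ when $r(z)\ge t_0$. These
choices depend only on $D$ and $a$.

Now let $\eta$, $A$, $B$ and $u$ be given. Choose $0<s_1<s_0/5$ with
$Bs_1^{-\eta}>1$. Then $m>1$ outside the interval $(s_1,s_0/5)$. Put
$t_2=\min(t_0,cs_1)$ and $H(z,w)=u(z+w)-m(|w|)g(z,w)$. For
$-t_2<r(z)<2t_1$ define
\[V_1(z)=\max\bigl\{0,\ \max\{H(z,w):w\in\Gamma_z,\ s_1\le|w|\le s_0\}\bigr\}.\]
All the points $z+w$ that occur lie in $D$.

\smallskip
\noindent\emph{Claim: $V_1$ is psh.}

\noindent\emph{Proof of Claim.} By compactness $V_1$ is upper
semicontinuous. Suppose that it is not subharmonic on some complex line
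$L$. Then there is a smooth strictly subharmonic function $q$ on $L$ such
that $V_1+q$ has a local maximum on $L$ at a point $z_0$. If $V_1(z_0)=0$,
then $q$ has a local maximum at $z_0$, which is impossible. So
$V_1(z_0)=H(z_0,w_0)>0$ for some $w_0\in\Gamma_{z_0}$, and necessarily
$s_1<|w_0|<s_0$.

The analytic germ given by Theorem \ref{Th:Cones} at $(z_0,w_0)$ meets
$L\times\C^n$ in dimension at least one. So $\Gamma\cap(L\times\C^n)$
contains a small nonconstant analytic disc centered at $(z_0,w_0)$. On
this disc $H+q$ is subharmonic and is largest at the center, so it is
constant. But $u(z+w)+q$ is subharmonic on the disc, and $-mg$ has
positive Laplacian at its regular points. This contradiction proves the
claim.

\smallskip
For $r(z)>t_0$ define
\[V_0(z)=\max\bigl\{0,\ \max\{u(z+w)-6m(|w|):s_1\le|w|\le s_0\}\bigr\}.\]
It is an upper semicontinuous supremum of psh functions, hence psh. By
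\eqref{Eq:g}, $V_1\le V_0$ where $t_1<r<2t_1$. If $t_0<r(z)<2t_0$, then
\eqref{Eq:g} shows that Lemma \ref{Lem:Ball} applies to
$v(w)=(u(z+w)-V_1(z))/3$ with $e=\nu(z)$. It gives $V_0(z)\le V_1(z)$.
Therefore
\[V=\begin{cases}V_1&\text{on }\{-t_2<r<2t_0\},\\
\max(V_0,V_1)&\text{on }\{t_0<r<2t_1\},\\
V_0&\text{on }\{r>t_1\}\end{cases}\]
is well defined and psh near $\ovr D$. Property (1) follows from $g\ge1$.
Property (2) follows from the definitions and \eqref{Eq:g} if
$|w|\ge s_1$, and from $m(|w|)>1$ otherwise.
\end{proof}

A sequence $z_k\to p\in S$ is \emph{nontangential} if $z_k-p\in K_a(p)$
for some $a>0$ and all large $k$. Let $\|\phi\|_\eta$ be the sum of the
supremum norm and the $\eta$-H\"older seminorm on $\ovr D$.

\begin{Theorem}\label{Th:Main}
Let $D\subset\C^n$ be a bounded pseudoconvex domain with $C^1$ boundary
$S$, and let $\phi\in C(\ovr D)$.
\begin{itemize}
\item[a.] $P\phi=\I\phi$ in $D$. In particular, $P\phi$ is continuous in
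$D$.
\item[b.] At every $p\in S$ the function $P\phi$ has the nontangential
limit $\I\phi(p)$.
\item[c.] There are $\eta_0>0$ and $C$, depending only on $D$, such that
for $0<\eta\le\eta_0$ and $z,z'\in D$,
\[P\phi(z')-P\phi(z)\le C\|\phi\|_\eta
\left(\frac{|z'-z|}{\operatorname{dist}(z,S)}\right)^{\eta}.\]
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $a$, take the constants of Theorem \ref{Th:Reg}, and let
$0<\eta\le\eta_0$. Suppose first that $0\le\phi\le1$ and
$|\phi(z)-\phi(z')|\le|z-z'|^\eta$. Apply the theorem to $u=P\phi$ with
$A=5/s_0$. By (1), $V\le\phi$ on $\ovr D$, and so $V\le\I\phi$. Letting
$B\to0$ in (2), we obtain
\begin{equation}\label{Eq:OneSided}
P\phi(z+w)\le\I\phi(z)+6A|w|^\eta
\end{equation}
for all pairs $(z,w)$ allowed in (2).

Take $a=1/2$, fix $z\in D$, and let
$s=\min(s_0,\operatorname{dist}(z,S))$. Apply Lemma \ref{Lem:Ball} to
$P\phi(z+w)-\I\phi(z)$ on $\{|w|<s\}$, with $6A+(5/s)^\eta$ in place of
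$A$, and again let $B\to0$. We get
\[P\phi(z+w)\le\I\phi(z)+C\bigl(|w|/\operatorname{dist}(z,S)\bigr)^\eta,
\qquad0<|w|<s.\]
After enlarging $C$ this also holds for $|w|\ge s$, because
$0\le\phi\le1$. Averaging over small spheres gives
$P\phi(z)\le\I\phi(z)$, hence equality. By scaling we obtain c, and also
the equality in a for H\"older data. Neither $P$ nor $\I$ increases
uniform distances, so the equality extends to all continuous $\phi$.
Continuity follows, since $P\phi$ is upper and $\I\phi$ is lower
semicontinuous.

For any $a$, the estimate \eqref{Eq:OneSided} and uniform approximation by
Lipschitz functions show that every $\phi\in C(\ovr D)$ satisfies
\begin{equation}\label{Eq:Uniform}
\limsup_{s\to0}\ \sup\{P\phi(p+w)-\I\phi(p):p\in S,\ w\in K_a(p),\
|w|\le s\}\le0.
\end{equation}
Part b follows from this, part a, and the lower semicontinuity of
$\I\phi$.
\end{proof}

\begin{Remark}
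On a $C^1$ domain, harmonic extension preserves continuity, and it
preserves H\"older continuity with a small exponent. So Theorem
\ref{Th:Main} applies to Perron--Bremermann envelopes of boundary data.
\end{Remark}

\section{$C$-regularity and boundary extremal functions}\label{Sec:Creg}

Let $u^*$ denote the upper regularization of $u$ on $\ovr D$.

\begin{Corollary}
If $z\in D$, $\mu\in\J_z$ and $u\in PSH(D)$ is bounded above, then
$u(z)\le\int u^*\,d\mu$. Thus $\PP(\ovr D)$, $PSH(D)\cap C(\ovr D)$ and
the upper bounded psh functions have the same Jensen measures at every
point of $D$.
\end{Corollary}

\begin{proof}
Take continuous functions $\phi_k$ decreasing to $u^*$ on $\ovr D$. Then
$u(z)\le P\phi_k(z)=\I\phi_k(z)\le\int\phi_k\,d\mu$. Let $k\to\infty$.
\end{proof}

Call $p\in S$ a \emph{$c$-regular point} if $P\phi$ has an unrestricted
limit at $p$ for every $\phi\in C(\ovr D)$. By Theorem \ref{Th:Main}, $D$
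is $c$-regular exactly when all its boundary points are.

\begin{Corollary}\label{Cor:Creg}
A point $p\in S$ is $c$-regular if and only if the multifunction
$q\mapsto\J_q(S)$ on $S$ is weak-$*$ lower semicontinuous at $p$. The
$c$-regular points form a dense $G_\delta$ subset of $S$.
\end{Corollary}

\begin{proof}
We first check that $\J_q=\J_q(S)$ for $q\in S$. The inclusion
$\J_q(S)\subset\J_q$ is clear. By \cite{FW}, a measure $\mu\in\J_q$
satisfies Jensen's inequality for $PSH(D)\cap C(\ovr D)$. Testing with
$\sigma_0$ shows that $\mu$ is carried by $S$. If $v\in\PP(S)$,
$c<\min_Sv$ and $k$ is large, then $\max(v+k\sigma_0,c)$ extends by $c$
from a collar of $S$ to a function in $PSH(D)\cap C(\ovr D)$, equal to $v$
on $S$. Hence $\mu\in\J_q(S)$.

If $P\phi$ has a limit at $p$, then $\I\phi|_S$ is continuous at $p$ by
Theorem \ref{Th:Main}b. Conversely, let $\I\phi|_S$ be continuous at $p$.
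For $z\in D$ let $q\in S$ be a nearest point, so that
$z-q\in K_{1/2}(q)$. Then \eqref{Eq:Uniform} gives
$\limsup_{z\to p}P\phi(z)\le\I\phi(p)$, and lower semicontinuity of
$\I\phi$ shows that the limit exists.

By \cite[Theorem 3.4]{G3}, all the lower envelopes $\I\phi|_S$ are upper
semicontinuous at $p$ if and only if the multifunction is lower
semicontinuous at $p$. Its hypotheses hold because the fibers are compact
convex sets of probability measures on $S$, and the fiber at $q$ contains
the point mass at $q$. Finally, a bounded lower semicontinuous function on
$S$ is continuous on a dense $G_\delta$ set, and it suffices to consider a
countable dense set of functions $\phi$.
\end{proof}

\begin{Remark}
Nontangential approach is needed in Theorem \ref{Th:Main}b. Let
$\beta\ge0$ be smooth and convex, vanishing exactly on $(-\infty,1]$, and
consider the smoothly bounded pseudoconvex domain
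\[\{\re z_2+|z_2|^2(1+|z_1|^2)+\beta(|z_1|^2)<0\}.\]
The origin is the center of an analytic disc in $S$. It is also a limit of
strongly pseudoconvex points, where the only Jensen measure is the point
mass. By Corollary \ref{Cor:Creg} it is not $c$-regular.
\end{Remark}

Let $E\subset S$ be compact. Denote by $\omega^{nt}$ the supremum of all
psh functions $u\le0$ on $D$ whose upper limit is at most $-1$ along every
nontangential sequence tending to a point of $E$. Define $\omega$ in the
same way with the condition $u^*\le-1$ on $E$, and define $\omega^c$ by
requiring in addition that $u\in C(\ovr D)$. Clearly
$\omega^c\le\omega\le\omega^{nt}$.

\begin{Corollary}
For every compact $E\subset S$ we have $\omega^c=\omega=\omega^{nt}$ in
$D$.
\end{Corollary}

\begin{proof}
Let $u_0$ be a competitor for $\omega^{nt}$, and put $u=1+\max(u_0,-1)$.
For large $k$ let $V_k$ be given by Theorem \ref{Th:Reg} with $a=1/2$,
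$\eta=\eta_0$, $A=k$ and $B=k^{-3}$. Then $0\le V_k\le1$ on $\ovr D$. If
$p\in E$ and $V_k(p)>0$, then $V_k(p)\le u(p+w)$ for some $w\in K_b(p)$
with $k|w|^\eta\le1$. So $V_k\to0$ on $E$.

Fix $z\in D$. By (2), $V_k(z)\ge u(z+w)-12/k$ on a fixed proportion of the
sphere $|w|=k^{-2/\eta}$. The mean of $u(z+w)$ over this sphere is at
least $u(z)$, and its maximum tends to $u(z)$. Hence
$\liminf V_k(z)\ge u(z)$. For every $\mu\in\J_z$ we conclude that
\[u(z)\le\liminf\int V_k\,d\mu\le1-\mu(E).\]
Thus $u_0(z)\le\I(-1_E)(z)$, and $\I(-1_E)\le\omega^c$ by Edwards'
theorem.
\end{proof}

\section{A discontinuous envelope on a Lipschitz domain}\label{Sec:Lip}

At an edge of a Lipschitz domain the inward cones can be narrow, and they
can twist along an analytic disc so that the disc cannot be pushed inside.
To make this visible from an interior point, we attach such discs to the
boundary of an interior disc. The next lemma does so, using a series of
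Weierstrass type. Fix $R=10^7$.

\begin{Lemma}\label{Lem:Theta}
There are a continuous function $\gamma$ on the unit circle with
$|\gamma|\le2$, and a locally Lipschitz psh function $\Theta\ge-1$ of
$(z,\zeta,q)\in\C^3$, such that $\Theta(0)=-1$, $\Theta\ge0$ where
$|z|\ge1$, and $\Theta\le0$ on the sets
\[\Delta=\{(0,\zeta,0):|\zeta|\le1\},\qquad
\Sigma=\{(z,\zeta,z\gamma(\zeta)):|z|\le R,\ |\zeta|=1\}.\]
\end{Lemma}

\begin{proof}
Let $M=8R$, $N=2M$, $d_0=0$ and $d_j=1+N+\dots+N^{j-1}$. Define
polynomials by $Q_0=q$ and $Q_{j+1}=M(\zeta^{N^j}Q_j-z)$. Then
\[Q_j=M^j\zeta^{d_j}q-z\sum_{i=1}^jM^{j-i+1}\zeta^{d_j-d_i}.\]
Put $\gamma(\zeta)=\sum_{i\ge1}M^{1-i}\zeta^{-d_i}$. We have $Q_j=0$ on
$\Delta$, and $|Q_j|\le|z|\sum_{i>j}M^{j-i+1}\le2R$ on $\Sigma$. With
$Z_j=\max(1,|\zeta|)^{d_j}$, the nonnegative psh functions
\[\psi_j=N^{-j}\log\max\{Z_j,\ |Q_j|/(2R)\}\]
therefore vanish on $\Delta\cup\Sigma$.

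On any fixed ball,
\begin{equation}\label{Eq:Grad}
|\nabla Q_j|\le CN^j(|Q_j|+Z_j),
\end{equation}
with $C$ independent of $j$. Indeed, the derivatives in $z$ and $q$ are at
most $2M^jZ_j$. The derivative in $\zeta$ is $O(M^j)$ when
$|\zeta|\le1/2$. When $|\zeta|\ge1/2$ we use
\[\zeta\,\partial_\zeta Q_j=d_jQ_j+z\sum_{i=1}^jM^{j-i+1}d_i\zeta^{d_j-d_i},
\qquad\sum_{i=1}^jM^{j-i}d_i\le2N^j.\]
By \eqref{Eq:Grad}, the gradient of $N^{-j}\log|Q_j|$ is bounded where
$|Q_j|\ge2RZ_j$, uniformly in $j$. So the $\psi_j$ are uniformly Lipschitz
on the ball. Hence $\psi=\sup_j\psi_j$ is finite, locally Lipschitz and
psh, and it vanishes on $\Delta\cup\Sigma$.

Let $|z|\ge1$ and $|\zeta|=e^{-y}$ with $0<y\le\infty$. Take the least
$j\ge0$ with $N^jy\ge\log8R$. If $|Q_j|\le4R$, the recursion gives
$|Q_{j+1}|\ge M/2=4R$. In either case
\[\psi\ge N^{-j-1}\log2\ge c\min(y,1),\qquad c=\frac{\log2}{N^2\log8R}.\]
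So $\Theta=\max(\log|\zeta|,-1)+\psi/c$ has the stated properties.
\end{proof}

In the next proof, the use of a thin sequence and the gluing of a psh
function to different constants at two ends are adapted from the examples
in \cite{Fo,FW}.

\begin{Theorem}\label{Th:Lip}
For every $n\ge6$ there are a bounded pseudoconvex domain $D\subset\C^n$
with Lipschitz boundary and a function $\phi\in C^\infty(\C^n)$ such that
$P\phi$ is discontinuous at a point of $D$. Moreover, $P\phi$ is the
Perron--Bremermann envelope of $\phi|_{\partial D}$.
\end{Theorem}

\begin{proof}
We use coordinates $x=(z,\zeta,q,\xi)\in\C^4$ and $w=(w_1,w_2)\in\C^2$.
For $n>6$ one adds idle coordinates to $x$. Let
$T=10R+2\max_{|x|\le4R}\Theta$ and
\[k(w)=|w_2|+80R|\im w_1|-\re w_1,\qquad\Phi_1=\Theta(z,\zeta,q)+k(w),\]
\[D_1=\{|x|<4R,\ \re w_1<T,\ \Phi_1<0\}.\]
This is a bounded pseudoconvex open set containing $0$, on which
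$\re w_1>-1$. Put $\kappa=w_2/w_1$. At points of $D_1$ with $|z|\ge1$ we
have $k(w)<0$, so
\begin{equation}\label{Eq:Narrow}
\re w_1>0,\qquad|\arg w_1|<1/(80R),\qquad|\kappa|<1.
\end{equation}
On $D_1$ define the psh function
\[\chi=-\re w_1+\ve\sum_{j\ge1}2^{-j}\log\frac{|\xi-1/j|+|w_1|}{T'}.\]
Here $T'$ is so large that all the logarithms are negative, and
$0<\ve<1/10$ is so small that $\chi(0)>-1/10$. Thus $\chi<-\re w_1<1$, and
$\chi$ is locally Lipschitz where $w_1\ne0$. On $D_1\cap\{|z|>1\}$ the
function
\[\Phi_2=|z|-3+\chi-\re(z\kappa)\]
is psh, and by \eqref{Eq:Narrow}
\begin{equation}\label{Eq:Phi2}
\Phi_2<2|z|-3-\re w_1.
\end{equation}
In particular $\Phi_2<-1/2$ for $1<|z|<5/4$. So $\max(\Phi_2,-1/2)$
extends by $-1/2$ to a psh function on $D_1$, and
\[D_2=\{(x,w)\in D_1:|z|\le1\ \text{ or }\ \Phi_2<0\}\]
is open and pseudoconvex. Let $D$ be its component containing $0$.

\smallskip
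\noindent\emph{Claim: $D_2$, and hence $D$, has Lipschitz boundary.}

\noindent\emph{Proof of Claim.} Let $p=(x^0,w^0)\in\partial D_2$. It
suffices to find a vector $e\ne0$ with the following property: a segment
near $p$ that starts in $D_2$ and has direction close to $e$ stays in
$D_2$. This cone condition makes $D_2$ the region above a Lipschitz graph
near $p$. Those defining inequalities of $D_1$ which are strict at $p$ can
be ignored. Let $\tau>0$ be small.

Suppose that $\re w_1^0=T$. Then $D_2=D_1$ near $p$, by \eqref{Eq:Phi2}.
Take $e=(-\tau x^0,\,T/2-w_1^0,\,-w_2^0)$. Along the segments $\re w_1$
decreases, and so does $|x|$ if $|x^0|=4R$. If $\Phi_1(p)=0$, then
$k(T/2,0)=-T/2<k(w^0)$. By convexity $k$ decreases along the segments at a
fixed positive rate. Since $\Theta$ is locally Lipschitz and $\tau$ is
small, $\Phi_1$ decreases as well.

Suppose that $\re w_1^0<T$. Choose $\kappa_0$ with $|\kappa_0|<1$ and
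$\re(z\kappa_0)>|z|-1$ near $p$, and take $e=(-\tau x^0,1,\kappa_0)$.
Again $\Phi_1$ decreases along the segments, and so does $|x|$ if
$|x^0|=4R$. So the segments stay in $D_1$. This is enough if $|z|<5/4$ at
$p$. Otherwise \eqref{Eq:Narrow} holds on them, and the derivative of
$\Phi_2$ satisfies almost everywhere
\begin{align*}
|w_1|\Phi_2'&\le-\re\Bigl(z(\kappa_0-\kappa)\frac{|w_1|}{w_1}\Bigr)+\ve+o(1)\\
&\le\re(z\kappa)-\re(z\kappa_0)+\tfrac15+o(1).
\end{align*}
Here $o(1)$ tends to zero uniformly as $\tau\to0$ and the direction tends
to $e$, and we used $|z(\kappa_0-\kappa)|\le8R$. Where $\Phi_2\ge-1$ we
have $\re(z\kappa)\le|z|-2$, and hence $\Phi_2'<0$. So $\Phi_2$ stays
negative. This proves the claim.

\smallskip
We next construct a psh function that is larger at $0$ than on
$\{|z|=R\}$. On the open set $G=D\cap\{|z|>1,\ \chi>-1\}$ we have
$|z|-4<\re(z\kappa)$ and $|z\kappa|<|z|$. Therefore
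$\bigl|z\kappa-|z|\bigr|^2<8|z|<32R$. With $s=|z|/R$, the pluriharmonic
function $H=4\re\bigl[(z\kappa/R)(1-z\kappa/R)\bigr]$ satisfies
\[|H-4s(1-s)|\le36\sqrt{32/R}<1/10\quad\text{on }G.\]
Thus on $G$ we have $H<11/10$ everywhere, $H<1/2$ for $|z|<2$, $H>1/2$ for
$s$ near $1/2$, and $H<1/5$ for $s\ge0.99$. It follows that
\[v=\begin{cases}1/2&\text{on }D\cap\{|z|<2\},\\
\max(H,1/2)&\text{on }G\cap\{s\le1/2\},\\
H&\text{on }G\cap\{s\ge1/2\}\end{cases}\]
is psh on $G'=G\cup(D\cap\{|z|<2\})$. At a point of $D\cap\partial G'$ the
function $\chi$ is continuous and at most $-1$, so $v+\chi<1/5$ at nearby
points of $G'$. Hence $u=\max(v+\chi,1/5)$, extended by $1/5$ outside
$G'$, is psh on $D$. We have $u\le3$, $u(0)>2/5$, and $u=1/5$ where
$|z|\ge0.99R$.

Let $\phi\ge1/5$ be a smooth function of $z$ alone, equal to $3$ for
$|z|\le0.99R$ and to $1/5$ for $|z|\ge R$. Then $u\le\phi$, so
\[P\phi(0)>2/5.\]

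Choose $t_j\in(0,1)$ with $t_j\to0$ such that $\chi<-R$ when $\xi=1/j$ and
$w_1=t_j$. On the connected set $(\Delta\cup\Sigma)\times\{(1/j,t_j,0)\}$
we have $|x|<4R$ and $\Phi_1\le-t_j$, and also $\Phi_2<0$ where $|z|>1$.
This set contains $p_j=(0,0,0,1/j,t_j,0)$, and $p_j\to0$. So it lies in
$D$ for large $j$. Apply the maximum principle to $P\phi$, first on the
discs $|z|\le R$ that make up $\Sigma$, and then on $\Delta$, whose
boundary consists of their centers. We obtain
\[P\phi(p_j)\le1/5.\]
Thus $P\phi$ is discontinuous at $0$.

Finally, if $f\in PSH(D)$ and $f^*\le\phi$ on $\partial D$, then
$f\le\phi$ in $D$, by the maximum principle on the slices where $z$ is
constant. So $P\phi$ is the Perron--Bremermann envelope of
$\phi|_{\partial D}$.
\end{proof}

\end{document}
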